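# Reversiblizations of Markov chains under Rényi divergence rates and general $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Wolfer proved that the $\alpha$-divergence projection of a Markov generator onto the $\pi$-reversible generators is a power mean, and that it satisfies a Pythagorean identity. We extend this theorem in two directions. First, we prove a projection theorem indexed by a partition of the state space. Its one-block case is their result, and its finest case determines the projection onto *all* reversible chains under the long-run Rényi divergence rate. The projection is a Doob transform of a power mean. For $\alpha>0$ it is unique, is given by a convex problem, and satisfies a sharp two-sided Pythagorean inequality, in both continuous and discrete time. For $\alpha<0$ uniqueness can fail and the minimum is NP-hard to compute. Second, for a fixed target, we prove Pythagorean inequalities for every $f$-divergence with $\ln f''(e^s)$ concave or convex in $s$, and we show that only the $\alpha$-divergences give an identity.

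## 1. Introduction

Which reversible Markov chain is nearest to a given one? When a target distribution $\pi$ is prescribed, Billera and Diaconis (2001) identified the Metropolis–Hastings chain as an $L^1$ projection, and Diaconis and Miclo (2009) studied $f$-divergence projections of generators. The main theorem of Choi and Wolfer (2023a, Theorem 3.3) treats the $\alpha$-divergence $D_\alpha$. It states that the projection is a power mean, and that a Pythagorean identity, a bisection property and a parallelogram law hold. Later work covers weighted centroids (Choi and Wolfer, 2023b), other symmetries (Choi, Hird and Wang, 2024; Choi and Wang, 2025) and block averages under Bregman divergences (Choi and Wang, 2026). In these projection results $\pi$ is fixed and the divergence is a sum over edges. Wolfer and Watanabe (2021, Theorem 6.1) project onto all reversible transition matrices under a divergence rate, but only in the Kullback–Leibler case.

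There are three reasons to go further. First, $D_\alpha$ compares two trajectories only over their first instants. Long trajectories are compared by the Rényi divergence rate (Rached, Alajaji and Campbell, 2001), a Perron eigenvalue that does not split over edges. The Rényi divergence in Choi and Wolfer (2023a, Section 3.4) is an increasing function of $D_\alpha$ and differs from this rate. Second, when one asks how far a chain is from detailed balance, no target is given. Third, for general $f$, Choi and Wolfer (2023a, Theorem 3.8) obtain the Pythagorean identity only up to a Taylor remainder.

The contributions of this paper are the following.

1. **Projections under Rényi divergence rates.** Theorem 3.2 contains the theorem of Choi and Wolfer and solves the projection problem onto all reversible generators at every order $\alpha\notin\{0,1\}$. Theorem 3.3 is the discrete-time version for $\alpha>0$. It extends the result of Wolfer and Watanabe to Rényi rates.

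2. **Sharpness and a threshold at order zero.** For $\alpha>0$, both sides of our Pythagorean inequality are attained. For $\alpha<0$, the projection need not be unique and the problem is NP-hard (Theorem 3.4).

3. **Pythagorean inequalities for general $f$.** In the original fixed-target setting, Theorem 4.1 gives inequalities with no remainder. They cover the Jensen–Shannon, Vincze–Le Cam and Jeffreys divergences.

Several ideas come from earlier work. Our formula for the minimum is an analogue of the identity of Sibson (1969). Rényi Pythagorean inequalities for $\alpha$-convex sets of measures are due to van Erven and Harremoës (2014); see also Kumar and Sason (2016). They do not apply to trajectories here, because a power mean of Markov laws need not be Markov. The use of a Perron vector to normalize a reversiblization appears in Wolfer and Watanabe (2021). Our convexity argument follows Kingman (1961), and our lower bound on eigenvalues follows Donsker and Varadhan (1975).

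Section 2 sets up the divergences. Section 3 contains the first two contributions, and Section 4 the third.

## 2. Preliminaries

Let $\pi$ be a positive distribution on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. Write $\mathcal L$ for the set of generators and $\mathcal L(\nu)$ for the $\nu$-reversible ones. The adjoint of a matrix $A$ in $\ell^2(\nu)$ is $A^\dagger_\nu(x,y)=\nu(y)A(y,x)/\nu(x)$. The $\nu$-dual $L_\nu$ of $L\in\mathcal L$ is the generator with the same off-diagonal entries as $L^\dagger_\nu$.

For convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, put $d_f(a,c)=cf(a/c)$ and
$$D_f(L\|M)=\sum_{x\ne y}\pi(x)\,d_f(L(x,y),M(x,y)).$$
The expressions $d_f(a,c)$ and $a^\alpha c^{1-\alpha}$ equal $0$ when $a=c=0$. When exactly one argument vanishes, they equal their limits in $[0,\infty]$. (Choi and Wolfer instead set $d_f(a,0)=0$; the conventions agree for positive rates.)

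Until Section 4, $\alpha\in\mathbb R\setminus\{0,1\}$. We write $D_\alpha=D_{f_\alpha}$, and define
$$f_\alpha(t)=\frac{t^\alpha-\alpha t-(1-\alpha)}{\alpha(\alpha-1)},\qquad \mathfrak m_\alpha(a,a')=\Big(\frac{a^\alpha+a'^\alpha}{2}\Big)^{1/\alpha},$$
with $\mathfrak m_\alpha(a,a')=0$ if $\alpha<0$ and $aa'=0$. Let $P_\alpha$ be the generator with rates $\mathfrak m_\alpha(L(x,y),L_\pi(x,y))$. The identity of Choi and Wolfer is
$$D_\alpha(L\|M)=D_\alpha(L\|P_\alpha)+D_\alpha(P_\alpha\|M),\qquad M\in\mathcal L(\pi).\tag{2.1}$$

A real matrix $A$ is *Metzler* if its off-diagonal entries are non-negative. We use the following Perron–Frobenius facts (Horn and Johnson, 2013, Chapter 8). The largest real eigenvalue $\lambda(A)$ has a non-negative eigenvector, is continuous and non-decreasing in the entries, and vanishes for generators. If $A$ is irreducible, then $\lambda(A)$ is simple and has positive left and right eigenvectors. In that case $\lambda(A')<\lambda(A)$ for every Metzler $A'\le A$ with $A'\ne A$; we call this *strict monotonicity*. By adding a small constant to all entries, we see that for any Metzler $A$ and $\varepsilon>0$ there is $g>0$ with $Ag\le(\lambda(A)+\varepsilon)g$.

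Now fix a partition of $\mathcal X$ into blocks. Let $\mathcal U$ be the space of functions that are constant on blocks, and set
$$\mathcal N=\{\text{distributions }\nu\propto\pi e^u:\ u\in\mathcal U\},\qquad \mathcal R=\bigcup_{\nu\in\mathcal N}\mathcal L(\nu).$$
Thus the target is prescribed up to the weights of the blocks. As for the projection chain of Jerrum et al. (2004), define the *lump* of a Metzler matrix by
$$\bar A(O,O')=\sum_{x\in O,\,y\in O'}\frac{\pi(x)}{\pi(O)}A(x,y),\qquad \Lambda(A)=\lambda(\bar A).\tag{2.2}$$
Replacing $\pi$ by any $\nu\in\mathcal N$ leaves $\bar A$ unchanged. The lump of $A^\dagger_\nu$ is the adjoint of $\bar A$ with respect to the block weights of $\nu$. Let $\nu\in\mathcal N$, let $h\in\mathcal U$ be positive, and let $V$ have $\pi$-average $c$ on every block. Viewing functions as diagonal matrices, we have
$$\Lambda(A^\dagger_\nu)=\Lambda(h^{-1}Ah)=\Lambda(A),\qquad \Lambda(A+V)=\Lambda(A)+c.\tag{2.3}$$

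For Metzler $A,B$, let $A\#B$ have off-diagonal entries $A(x,y)^\alpha B(x,y)^{1-\alpha}$ and diagonal entries $\alpha A(x,x)+(1-\alpha)B(x,x)$. Define
$$\mathcal D_\alpha(L\|M)=\frac{\Lambda(L\#M)}{\alpha(\alpha-1)},\tag{2.4}$$
with value $+\infty$ if $L\#M$ has an infinite entry. Since $\mathcal D_\alpha(M\|L)=\mathcal D_{1-\alpha}(L\|M)$, it suffices to minimize in the second argument.

The two extreme partitions are of most interest.

- For **one block**, $\mathcal R=\mathcal L(\pi)$ and $\mathcal D_\alpha=D_\alpha$.
- For **singletons**, $\mathcal R$ consists of all generators reversible for some positive distribution, and $\Lambda=\lambda$.

To interpret these cases, let $\mathbb P^L_T$ be the law on $[0,T]$ of the chain started from $\pi$. When $L\#M$ is finite, expanding over jump times gives
$$\int (d\mathbb P^L_T)^\alpha(d\mathbb P^M_T)^{1-\alpha}=\pi e^{T(L\#M)}\mathbf 1.$$
The logarithm of this quantity, divided by $\alpha(\alpha-1)T$, tends to the one-block divergence as $T\to0$ and to the singleton divergence as $T\to\infty$. So for singletons and $\alpha>0$, $\alpha\mathcal D_\alpha$ is the Rényi divergence rate.

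The first lemma is known; see Altenberg (2019) for a closely related formula.

**Lemma 2.1.** *For Metzler $A$, we have $\Lambda(A)=\inf_{\eta\in\mathcal N}\Lambda(H_\eta)$, where $H_\eta=\frac12(A+A^\dagger_\eta)$. If $\eta$ attains the infimum, then every right Perron vector of $\bar A$ is a Perron vector of $\bar H_\eta$.*

*Proof.* Passing to lumps, we may assume that the blocks are singletons. If $Ar=\lambda(A)r$, then
$$\lambda(A)\|r\|_\eta^2=\langle r,H_\eta r\rangle_\eta\le\lambda(H_\eta)\|r\|^2_\eta.$$
This proves one inequality and the last claim. If $A$ is irreducible with left Perron vector $l$, then $\eta\propto l/r$ gives $H_\eta r=\lambda(A)r$, and hence equality. For general $A$, add $\varepsilon$ to all entries, use monotonicity, and let $\varepsilon\downarrow0$. ∎

**Lemma 2.2.** *Let $M,M'\in\mathcal R$ with $\bar M'$ irreducible. Then $\mathcal D_\alpha(M'\|M)\ge0$, with equality if and only if $M=M'$.*

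*Proof.* Put $G=\alpha M'+(1-\alpha)M$, and note that $M'\#M=G$ exactly when $M=M'$. If $0<\alpha<1$, then $M'\#M\le G$ and $\bar G$ is an irreducible generator, so strict monotonicity applies.

Otherwise $M'\#M\ge G$, and we may assume that $M'\#M$ is finite. Its lump has non-negative row sums, which all vanish only if $M=M'$. The lump also has symmetric support, so it is a direct sum of irreducible matrices. Apply strict monotonicity to each summand and the generator obtained by subtracting its row sums from its diagonal. ∎

Finally, let $W=W^\dagger_\nu$ be Metzler, with $\nu\in\mathcal N$ and $\bar W$ irreducible. Let $h\in\mathcal U$ be the positive Perron vector of $\bar W$, normalized by $\sum_x\nu(x)h(x)^2=1$. The *Doob transform* $\Gamma(W)\in\mathcal L(\nu h^2)$ is the generator with rates $W(x,y)h(y)/h(x)$. The matrix $h^{-1}Wh-\Gamma(W)$ is diagonal, with average $\Lambda(W)$ on every block. Hence (2.3) gives
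$$\Lambda(W\#A)=\Lambda(\Gamma(W)\#A)+\alpha\Lambda(W),\qquad \Lambda(A\#W)=\Lambda(A\#\Gamma(W))+(1-\alpha)\Lambda(W),\tag{2.5}$$
whenever the entries are finite.

## 3. Reversiblizations via projections under Rényi divergence rates

### 3.1. A bisection property for $\mathcal D_\alpha$

We begin with the invariance of the divergence under time reversal. Suppose that $\bar L$ is irreducible, and let $\sigma\in\mathcal N$ have block weights that are stationary for $\bar L$. Then $L_\sigma$ is $L_\pi$ for one block, and is the time reversal of $L$ for singletons.

**Theorem 3.1** (Bisection property). *For every $M\in\mathcal R$, we have $\mathcal D_\alpha(L\|M)=\mathcal D_\alpha(L_\sigma\|M)$.*

*Proof.* Let $\mu,\nu\in\mathcal N$ with $M\in\mathcal L(\mu)$. Comparing entries gives
$$(L\#M)^\dagger_\eta=L^\dagger_\nu\#M,\qquad\text{where }\eta\propto\nu^\alpha\mu^{1-\alpha}.\tag{3.1}$$
The matrix $L^\dagger_\sigma-L_\sigma$ is diagonal with entries $(\sigma L)(x)/\sigma(x)$, whose block averages vanish. Take $\nu=\sigma$ and apply (2.3). ∎

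### 3.2. Doob transforms of power means

In this subsection we identify the projections. We assume that $L$ is *connected*, in the following sense. For $\alpha>0$, the lump $\bar L$ is irreducible. For $\alpha<0$, the pairs with $L(x,y)L(y,x)>0$ connect all the blocks. For one block this is no restriction.

For $\nu\in\mathcal N$, define
$$S[\nu](x,y)=\mathfrak m_\alpha(L(x,y),L_\nu(x,y))\quad(x\ne y),\qquad S[\nu](x,x)=L(x,x).$$
Unlike $P_\alpha$, this matrix keeps the diagonal of $L$. It is self-adjoint in $\ell^2(\nu)$ and has an irreducible lump. Its off-diagonal support $E$ is a symmetric set of ordered pairs that does not depend on $\nu$. Set
$$F(\nu)=\Lambda(S[\nu]),\qquad M[\nu]=\Gamma(S[\nu]).$$

Call $\nu_*$ *optimal* if it minimizes $\alpha F$ on $\mathcal N$. For optimal $\nu_*$, write $S_*$, $F_*$, $M_*$ and $h$ for the corresponding matrix, eigenvalue, Doob transform and Perron vector. The generator $M_*$ is reversible for $\mu_*=\nu_*h^2$, and we put
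$$\mathrm{KL}(M_*\|M)=\sum_{x\ne y}\mu_*(x)\Big(M_*\ln\frac{M_*}{M}-M_*+M\Big)(x,y).$$

Our main result follows. Its proof is in Section 3.2.1.

**Theorem 3.2** ($\mathcal D_\alpha$-projections and Doob-transformed power means). *Let $\alpha\in\mathbb R\setminus\{0,1\}$ and let $L\in\mathcal L$ be connected.*

1. *(Variational Pythagorean identity) For $M\in\mathcal R$ and $\alpha\notin[0,1]$,*
$$\mathcal D_\alpha(L\|M)=\inf_{\nu\in\mathcal N}\Big\{\frac{F(\nu)}{\alpha-1}+\mathcal D_\alpha(M[\nu]\|M)\Big\}.\tag{3.2}$$
*For $0<\alpha<1$ the same holds with a supremum.*

2. *(Projection) An optimal $\nu_*$ exists. The minimizers of $\mathcal D_\alpha(L\|\cdot)$ on $\mathcal R$ are exactly the generators $M[\nu_*]$ with $\nu_*$ optimal, and*
$$\min_{M\in\mathcal R}\mathcal D_\alpha(L\|M)=\frac{F_*}{\alpha-1}.$$
*If $\alpha>0$, then $F$ is strictly convex in $\ln\nu$ modulo constants, and both $\nu_*$ and $M_*$ are unique.*

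3. *(Two-sided Pythagorean inequality) For $M\in\mathcal R$, put $\Delta(M)=\mathcal D_\alpha(L\|M)-\mathcal D_\alpha(L\|M_*)$. Then*
$$\begin{aligned}
\mathcal D_\alpha(M_*\|M)&\le\Delta(M)\le\alpha^{-1}\mathrm{KL}(M_*\|M)&&\text{if }0<\alpha<1,\\
\alpha^{-1}\mathrm{KL}(M_*\|M)&\le\Delta(M)\le\mathcal D_\alpha(M_*\|M)&&\text{if }\alpha>1,\\
0&\le\Delta(M)\le\mathcal D_\alpha(M_*\|M)&&\text{if }\alpha<0.
\end{aligned}\tag{3.3}$$

4. *(Pythagorean identity) We have $\Delta(M)=\mathcal D_\alpha(M_*\|M)$ for all $M\in\mathcal R$ if and only if some $\nu\in\mathcal N$ satisfies*
$$\nu(x)L(x,y)=\nu(y)L(y,x)\quad\text{for all }(x,y)\in E\text{ joining different blocks}.\tag{3.4}$$

5. *(Parallelogram law) Items (3) and (4) remain true when $\mathcal D_\alpha(L\|M)$ is replaced by $\frac12\mathcal D_\alpha(L\|M)+\frac12\mathcal D_\alpha(L_\sigma\|M)$.*

**Remark 3.1** (On the one-block case). Here $\mathcal N=\{\pi\}$, $h=1$ and $M_*=P_\alpha$, and (3.4) is vacuous. Theorems 3.1 and 3.2, applied at the orders $\alpha$ and $1-\alpha$, therefore give all five items of Choi and Wolfer (2023a, Theorem 3.3).

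**Remark 3.2** (On the singleton case). Here the eigenvector equation gives $M_*(x,x)=L(x,x)-F_*$. The projection thus shifts every exit rate by the same constant, namely $\alpha-1$ times the divergence from $L$ to $\mathcal R$. The stationary distribution is part of the optimization: we do not treat the long-run rate under a prescribed target.

#### 3.2.1. Proof of Theorem 3.2

**Item (1).** Let $M\in\mathcal L(\mu)$ with $\mu\in\mathcal N$. Since $M$ has symmetric support, $L\#M$ has an infinite entry exactly when $S[\nu]\#M$ does, and then both sides of (3.2) are infinite. Otherwise, by (3.1), the self-adjoint part of $L\#M$ in $\ell^2(\eta)$ is
$$\tfrac12\big(L\#M+L^\dagger_\nu\#M\big)=S[\nu]\#M.$$
The map $\nu\mapsto\eta$ is a bijection of $\mathcal N$. Lemma 2.1 and (2.5) now give
$$\Lambda(L\#M)=\inf_\nu\Lambda(S[\nu]\#M)=\inf_\nu\big\{\alpha F(\nu)+\Lambda(M[\nu]\#M)\big\}.\tag{3.5}$$
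Dividing by $\alpha(\alpha-1)$ proves item (1).

**Existence of an optimal distribution.** Write $\nu\propto\pi e^u$, $F(u)=F(\nu)$ and $\ell(x,y)=\pi(x)L(x,y)$. The matrix $T_u=e^{u/2}S[\nu]e^{-u/2}$ is self-adjoint in $\ell^2(\pi)$. For $x\ne y$,
$$s_u(x,y):=\pi(x)T_u(x,y)=\mathfrak m_\alpha\big(\ell(x,y)e^{(u(x)-u(y))/2},\ \ell(y,x)e^{(u(y)-u(x))/2}\big).$$
By Rayleigh's principle,
$$F(u)=\max_{\substack{\phi\in\mathcal U,\ \phi\ge0\\ \sum\pi\phi^2=1}}\Big\{\sum_Es_u(x,y)\phi(x)\phi(y)+\sum_x\pi(x)L(x,x)\phi(x)^2\Big\},\tag{3.6}$$
and the maximizer is positive. Put $\kappa(t)=\cosh(\alpha t)^{1/\alpha}$. When $\ell(x,y)\ell(y,x)>0$,
$$s_u(x,y)=\sqrt{\ell(x,y)\ell(y,x)}\ \kappa\Big(\tfrac12\Big[u(x)-u(y)+\ln\tfrac{\ell(x,y)}{\ell(y,x)}\Big]\Big).\tag{3.7}$$

We claim that every minimizing sequence $(u_n)$ for $\alpha F$ is bounded modulo constants. Existence then follows by continuity.

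Let $\alpha>0$. We have $s_u(x,y)\ge2^{-1/\alpha}\ell(x,y)e^{(u(x)-u(y))/2}$. Taking $\phi=1$ in (3.6) therefore bounds $u_n(x)-u_n(y)$ from above whenever $L(x,y)>0$. The claim follows from the irreducibility of $\bar L$. Moreover, for each pair in $E$, $s_u(x,y)$ is a non-constant, analytic, log-convex function of $u(x)-u(y)$, so it is strictly convex in this difference. Since the maximizer in (3.6) is positive and $E$ connects the blocks, $F$ is strictly convex modulo constants.

Let $\alpha<0$. Then $\kappa$ is even and decreases to $0$ on $[0,\infty)$. Choose $\beta>0$ with $\beta\ge|\ln(\ell(x,y)/\ell(y,x))|$ on $E$. Form $u_n'$ from $u_n$ by shrinking to $\beta$ every larger gap between consecutive values. A difference $u_n(x)-u_n(y)$ that is altered keeps its sign and decreases in absolute value, but remains at least $\beta$ in absolute value. Thus $s_{u_n'}\ge s_{u_n}$ by (3.7).

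Suppose that the claim fails. Along a subsequence, $u_n'\to u'$ modulo constants, $s_{u_n}\to s_\infty\le s_{u'}$, and $|u_n(x)-u_n(y)|\to\infty$ for some $(x,y)\in E$. Then $s_\infty(x,y)=0<s_{u'}(x,y)$. Strict monotonicity gives $F(u')>\lim F(u_n)=\sup F$, a contradiction.

**The first-order condition.** Fix an optimal $\nu_*$. On $E$, put
$$m(x,y)=\mu_*(x)M_*(x,y),\qquad b(x,y)=\Big(\frac{L(x,y)}{S_*(x,y)}\Big)^\alpha,$$
and set $b=1$ elsewhere. Then $m$ is symmetric and $b(x,y)+b(y,x)=2$. The maximizer in (3.6) is $\phi=h\sqrt{\nu_*/\pi}$, for which $s_u(x,y)\phi(x)\phi(y)=m(x,y)$.

The derivative of $\ln s_u(x,y)$ in a direction $v\in\mathcal U$ is $\frac12(v(x)-v(y))(b(x,y)-1)$. Differentiating the simple eigenvalue (3.6) at the optimum, and using the antisymmetry of $b-1$, we obtain
$$\sum_Em(x,y)\,(b(x,y)-1)\,v(x)=0.$$
By antisymmetry, the sum also vanishes if $v(x)$ is replaced by $v(y)$ or by a symmetric function of $(x,y)$. Therefore
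$$\sum_Em\,b\,\xi=\sum_Em\,\xi\tag{3.8}$$
whenever $\xi(x,y)=\xi_0(x,y)+v(x)+v'(y)$ with $\xi_0$ symmetric and $v,v'\in\mathcal U$.

**Items (2) and (3).** Let $M\in\mathcal L(\mu)$, $\mu\in\mathcal N$, be positive on $E$ with $L\#M$ finite. We show that
$$\Lambda(L\#M)\ge\alpha F_*+(\alpha-1)\mathrm{KL}(M_*\|M).\tag{3.9}$$
The matrix $Z=h^{-\alpha}(L\#M)h^\alpha$ has off-diagonal entries $bM_*^\alpha M^{1-\alpha}$ on $E$ and $0$ elsewhere. Choose a positive $g\in\mathcal U$ with $\bar Zg\le(\Lambda(L\#M)+\varepsilon)g$. Dividing by $g$ and averaging under $\mu_*$ gives
$$\Lambda(L\#M)+\varepsilon\ge\sum_Em\,b\,e^\xi+\sum_x\mu_*(x)\big(\alpha L(x,x)+(1-\alpha)M(x,x)\big),$$
where
$$\xi(x,y)=(\alpha-1)\ln\frac{M_*(x,y)}{M(x,y)}+\ln g(y)-\ln g(x).$$
This function is admissible in (3.8), because
$$\ln\frac{M_*(x,y)}{M(x,y)}=\ln\frac{m(x,y)}{\mu(x)M(x,y)}+\ln\frac{\mu(x)}{\mu_*(x)}.$$
Using $e^\xi\ge1+\xi$, then (3.8), and then the symmetry of $m$, we get
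$$\sum_Em\,b\,e^\xi\ge\sum_Em\Big(1+(\alpha-1)\ln\frac{M_*}M\Big).$$
Also $\sum_x\mu_*(x)L(x,x)=F_*-\sum_Em$, by (3.6). Combining these relations and letting $\varepsilon\downarrow0$ proves (3.9).

At $M=M_*$, (3.5) and (3.9) together give $\Lambda(L\#M_*)=\alpha F_*$. Hence $\mathcal D_\alpha(L\|M_*)=F_*/(\alpha-1)$. The bounds in (3.3) that involve $\mathcal D_\alpha(M_*\|M)$ now follow from item (1) with $\nu=\nu_*$. Those that involve $\mathrm{KL}$ follow from (3.9) when $M$ is positive on $E$. If $M$ vanishes somewhere on $E$, they are trivial: $\mathrm{KL}$ is then infinite, and so is $\Delta(M)$ when $\alpha>1$. For $\alpha<0$, the bound $\Delta\ge0$ follows from (3.2) and Lemma 2.2. This proves item (3), and shows that $M_*$ is a minimizer.

Let $M$ be any minimizer. If $\alpha>0$, the lower bounds in (3.3) and Lemma 2.2 force $M=M_*$. If $\alpha<0$, take $\nu_n$ approaching the infimum in (3.2). By Lemma 2.2, $F(\nu_n)\to\max F$ and $\mathcal D_\alpha(M[\nu_n]\|M)\to0$. By the boundedness claim, a subsequence converges to an optimal $\nu$. All the $M[\nu_n]$ and $M[\nu]$ have support $E$, so continuity gives $\mathcal D_\alpha(M[\nu]\|M)=0$. Hence $M=M[\nu]$, which proves item (2).

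**Items (4) and (5).** We may restrict attention to $M$ with $L\#M$ finite. By (2.5), the Pythagorean identity is then equivalent to
$$\Lambda(L\#M)=\Lambda(S_*\#M).\tag{3.10}$$
Note that $L\#M=b\circ(S_*\#M)$, where $\circ$ is the entrywise product.

Suppose that $\nu$ satisfies (3.4). The function $\alpha\kappa$ has a strict minimum at $0$, and $s_u$ does not depend on $u$ within blocks. By (3.7) and strict monotonicity, $\nu$ is the only optimal distribution. Hence $b=1$ between blocks. Now $S_*\#M$ is self-adjoint for some $\eta\in\mathcal N$, while $b-1$ is antisymmetric and supported within blocks. So $L\#M$ and $S_*\#M$ have the same lump, which gives (3.10).

Conversely, assume (3.10). Let $G\in\mathcal L(\nu_*)$ be any generator with support $E$. Solving $S_*\#W=G$ entry by entry gives a Metzler matrix $W=W^\dagger_{\nu_*}$ with support $E$. Apply (3.10) to $M=\Gamma(W)$ and use (2.5). This yields
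$$\Lambda(b\circ G)=\Lambda(L\#W)=\Lambda(S_*\#W)=\Lambda(G)=0.$$
The self-adjoint part of $b\circ G$ in $\ell^2(\nu_*)$ is $G$, and the Perron vectors of $\bar G$ are constant. By Lemma 2.1, the lump of $b\circ G$ therefore has zero row sums:
$$\sum_{x\in O}\sum_y\nu_*(x)G(x,y)\,(b(x,y)-1)=0\quad\text{for every block }O.$$
The weights $\nu_*(x)G(x,y)$ form an arbitrary positive symmetric function on $E$. Varying them on one pair joining different blocks shows that $b=1$ on that pair. Thus $\nu_*$ satisfies (3.4).

Item (5) follows from Theorem 3.1. ∎

### 3.3. Discrete time

The same optimal distribution solves the problem for transition matrices. In this subsection all powers and products of matrices are entrywise. For $\alpha>0$, the Rényi divergence rate is
$$R_\alpha(P\|K)=\frac1{\alpha-1}\ln\lambda(P^\alpha K^{1-\alpha}),$$
with value $+\infty$ if an entry is infinite or the eigenvalue is zero.

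**Theorem 3.3** (Rényi projection of a transition matrix). *Let $\alpha\in(0,1)\cup(1,\infty)$ and let $P$ be an irreducible transition matrix. Apply Theorem 3.2 to $L=P-I$ with singleton blocks, and put*
$$\rho=1+F_*,\qquad K_*=I+M_*/\rho.$$

1. *(Projection) Among transition matrices $K$ that are reversible for some positive distribution, $K_*$ is the unique minimizer of $R_\alpha(P\|K)$. The minimum is $\frac{\alpha}{\alpha-1}\ln\rho$.*

2. *(Two-sided Pythagorean inequality) Put $R_1(K_*\|K)=\sum_{x,y}\mu_*(x)K_*(x,y)\ln\frac{K_*(x,y)}{K(x,y)}$. For every such $K$,*
$$R_{\min(\alpha,1)}(K_*\|K)\le R_\alpha(P\|K)-R_\alpha(P\|K_*)\le R_{\max(\alpha,1)}(K_*\|K).$$

Substituting $\alpha=1$ makes the two bounds coincide. The resulting identity, with the additive reversiblization as $K_*$, is that of Wolfer and Watanabe (2021, Theorem 6.1).

*Proof.* The matrix $I+S_*$ has entries $\mathfrak m_\alpha(P,P^\dagger_{\nu_*})$, including on the diagonal. It is non-negative and irreducible, with Perron root $\rho>0$. Hence $K_*(x,y)=(I+S_*)(x,y)h(y)/(\rho h(x))$ defines a $\mu_*$-reversible transition matrix.

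If $\alpha>1$ and $K$ vanishes somewhere on the support of $K_*$, all the divergences to $K$ are infinite. Otherwise, taking self-adjoint parts as in (3.5) gives
$$\lambda(P^\alpha K^{1-\alpha})\le\lambda\big((I+S_*)^\alpha K^{1-\alpha}\big)=\rho^\alpha\lambda(K_*^\alpha K^{1-\alpha}).$$

For the other bound we may assume that $K>0$ on the support of $K_*$. Put $\tilde m(x,y)=\mu_*(x)K_*(x,y)$. This equals $m/\rho$ on $E$, and $b=1$ on the diagonal. So (3.8) holds for $\tilde m$, with sums over its support. In particular, $\tilde mb$ is a probability distribution. Choose $g$ and $\xi$ as in the proof of (3.9), with $P^\alpha K^{1-\alpha}$ in place of $L\#M$ and $K_*/K$ in place of $M_*/M$. Jensen's inequality gives
$$\lambda(P^\alpha K^{1-\alpha})+\varepsilon\ge\rho^\alpha\sum\tilde m\,b\,e^\xi\ge\rho^\alpha e^{(\alpha-1)R_1(K_*\|K)}.$$

Let $\varepsilon\downarrow0$. The two bounds agree at $K=K_*$, which gives the value of $R_\alpha(P\|K_*)$. Taking logarithms then gives item (2).

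The lower bound in item (2) is positive when $K\ne K_*$. For $\alpha>1$ this is Gibbs' inequality. For $\alpha<1$ it follows from $K_*^\alpha K^{1-\alpha}\le\alpha K_*+(1-\alpha)K$ and strict monotonicity. This proves item (1). ∎

### 3.4. Sharpness and negative orders

Theorem 3.2(4) shows that the bound $\mathcal D_\alpha(M_*\|M)$ in (3.3) is attained. We now show that the Kullback–Leibler bound is attained too, and that negative orders behave differently from positive ones.

**Theorem 3.4** (Sharpness and a threshold at order zero). *Take singleton blocks.*

1. *(Sharpness) For $\alpha>0$, $\alpha\ne1$, there are a connected $L$ and an $M\in\mathcal R$ with $\Delta(M)=\alpha^{-1}\mathrm{KL}(M_*\|M)\ne\mathcal D_\alpha(M_*\|M)$.*

2. *(Non-uniqueness) For $\alpha<0$, some three-state generator with positive rates has at least three projections.*

3. *(Hardness) Fix $\alpha<0$. Given a connected generator $L$ with rational entries written in binary, it is NP-hard to compute $\min_{M\in\mathcal R}\mathcal D_\alpha(L\|M)$ to within additive error $1$.*

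*Proof.* For singletons the choice of $\pi$ is immaterial, so take it uniform.

**Item (1).** On $\mathbb Z_4$, let $L(x,x+1)=2^{1/\alpha}$ be the only positive rates. By uniqueness and rotation invariance, $\nu_*$ is uniform and $M_*(x,x\pm1)=1$. Let $M_t$ be the symmetric generator with rates $t,1/t,t,1/t$ around the cycle. The matrix $L\#M_t$ is a weighted directed cycle with constant diagonal, so
$$\lambda(L\#M_t)=2-\alpha2^{1/\alpha}+(\alpha-1)(t+1/t).$$
Hence $\Delta(M_t)=(t+1/t-2)/\alpha=\alpha^{-1}\mathrm{KL}(M_*\|M_t)$. The matrix $M_*\#M_t$ has constant row sums, which gives
$$\mathcal D_\alpha(M_*\|M_t)-\Delta(M_t)=\frac{t^{1-\alpha}+t^{\alpha-1}-2}{\alpha(\alpha-1)}.$$
This is non-zero for $t\ne1$.

**Item (2).** On $\mathbb Z_3$, let $L(x,x\pm1)=e^{\pm a}$, where $a>0$ satisfies $2\kappa(a)<\sqrt2$. The matrix $T_u$ has diagonal $-2\cosh a$ and edge weights $\kappa(t_0),\kappa(t_1),\kappa(t_2)$, where the $t_i$ are arbitrary reals with sum $3a$. The choice $t_0=t_1=0$ gives $F\ge\sqrt2-2\cosh a$.

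We have $M[\nu](x,x+1)M[\nu](x+1,x)=\kappa(t_x)^2$. So if $M[\nu]$ is rotation invariant, the three weights are equal. They are then at most $\kappa(a)$, because some $t_x\ge a$. This gives $F(\nu)\le2\kappa(a)-2\cosh a$, so $\nu$ is not optimal. No projection is therefore rotation invariant, and the rotations of any projection are three distinct projections.

**Item (3).** The minimum equals $\max F/(\alpha-1)$ and scales linearly with $L$. An algorithm as in the statement would thus compute $\max F$ to any inverse polynomial accuracy.

Consider a directed graph on $n$ vertices with no loops or opposite arcs. Let $q$ be the largest number of arcs from label $0$ to label $1$, over all $\{0,1\}$-labellings. Computing $q$ is NP-hard. To see this, replace each edge $vv'$ of an undirected graph by a directed four-cycle consisting of the arc $(v,v')$ and a path through two new vertices. Then $q$ is the number of edges plus the maximum cut, and maximum cut is NP-hard (Garey, Johnson and Stockmeyer, 1976).

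Add two vertices $o_0,o_1$. Define symmetric edge weights $w$ and antisymmetric integer labels $\gamma$ as follows.

- The edge $o_0o_1$ has $w=1$ and $\gamma=0$.
- For each original vertex $v$ and $i\in\{0,1\}$, set $w(o_i,v)=\varepsilon$ and $\gamma(o_i,v)=i$.
- For each arc $(v,v')$, set $w(v,v')=\varepsilon$ and $\gamma(v,v')=1$.

Call an edge set *consistent* if some real function $z$ satisfies $z(y)-z(x)=\gamma(x,y)$ on it. Let $\rho_{\max}$ be the largest Perron root of $w$ restricted to a consistent set. We claim that, for $\varepsilon\le1/(4n)$,
$$\rho_{\max}=1+\tfrac12n\varepsilon^2+q\varepsilon^3+O(n^3\varepsilon^4),\tag{3.11}$$
with an absolute implied constant.

Sets that omit $o_0o_1$ have Perron root at most $(n+1)\varepsilon<1$. In any other consistent set, normalize $z(o_0)=z(o_1)=0$. Each vertex $v$ is then attached to at most one $o_i$, and in that case $z(v)=i$. The restricted matrix has the form
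$$\begin{pmatrix}J&\varepsilon C\\ \varepsilon C^{\mathsf T}&\varepsilon H\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\|C\|^2\le n,\quad\|H\|\le n.$$
By taking a Schur complement, its Perron root $\rho\ge1$ is the top eigenvalue of $J+\varepsilon^2C(\rho I-\varepsilon H)^{-1}C^{\mathsf T}$. Thus $\rho=1+O(n\varepsilon^2)$ and $(\rho I-\varepsilon H)^{-1}=I+\varepsilon H+O(n^2\varepsilon^2)$. Let $c=C^{\mathsf T}\mathbf 1$ be the indicator of the attached vertices. First-order perturbation of $J$ gives
$$\rho=1+\tfrac12\varepsilon^2c^{\mathsf T}c+\tfrac12\varepsilon^3c^{\mathsf T}Hc+O(n^3\varepsilon^4).$$
Here $c^{\mathsf T}c\le n$ and $c^{\mathsf T}Hc\le2q$, and an optimal labelling attains both bounds. This proves (3.11).

Choose a rational $\varepsilon$ of order $n^{-3}$ so that the error in (3.11) is at most $\varepsilon^3/4$. Put $\delta=\varepsilon^3/20$, and choose a polynomially bounded integer $N$ with
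$$(n+2)\,2^{1/|\alpha|-N/(n+2)}\le\delta.$$
Let $W(x,y)=w(x,y)2^{N\gamma(x,y)}$ on edges, and $W=0$ elsewhere. In polynomial time, compute a rational $\theta$ within $\delta$ of $\lambda(W)$ from the characteristic polynomial. Then find a rational solution of the linear system
$$r\ge1,\qquad(\theta-\delta)r\le Wr\le(\theta+\delta)r,$$
which is feasible because a multiple of the Perron vector solves it. Let $L$ have rates $W(x,y)r(y)/r(x)$. This generator is connected.

The diagonal entries of $T_u$ are within $\delta$ of $-\theta$. Its off-diagonal entries are
$$w(x,y)\,\kappa\big(N\ln2\,[\gamma(x,y)+z(x)-z(y)]\big),\qquad z=\frac{u/2-\ln r}{N\ln2},$$
and $z$ ranges over all real functions. Choosing $z$ for the best consistent set gives $\max F\ge\rho_{\max}-\theta-\delta$.

Conversely, for any $z$, the edges with $|\gamma(x,y)+z(x)-z(y)|<1/(n+2)$ form a consistent set. Indeed, the sum of $\gamma$ around any cycle of such edges is an integer of absolute value less than $1$. Since $\kappa(t)\le\min(1,2^{1/|\alpha|}e^{-|t|})$, we obtain $\max F\le\rho_{\max}-\theta+2\delta$. By (3.11), a $\delta$-approximation of $\max F$ determines the integer $q$. ∎

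## 4. Reversiblizations via projections under general $f$-divergences

We now return to the fixed target $\pi$ and ask what remains of (2.1) for other $f$.

### 4.1. A comparison theorem and its equality case

For $f\in C^2$ with $f''>0$, put
$$\psi(t)=tf'(t)-f(t),\qquad k(s)=\frac{d}{ds}\psi(e^s)=e^{2s}f''(e^s).$$
Then $\psi$ is strictly increasing, $\psi(1)=0$, and $\partial_cd_f(a,c)=-\psi(a/c)$.

Let $L$ have symmetric support. The divergence $D_f(L\|\cdot)$ splits over unordered pairs. Its unique minimizer $M^\circ$ on $\mathcal L(\pi)$ therefore has the same support as $L$, and its rate $c=M^\circ(x,y)$ solves
$$\psi\big(L(x,y)/c\big)+\psi\big(L_\pi(x,y)/c\big)=0.\tag{4.1}$$
This reduction is from Diaconis and Miclo (2009), and the solution is an entropic mean in the sense of Ben-Tal, Charnes and Teboulle (1989). We extend the family $f_\alpha$ by $f_1(t)=t\ln t-t+1$ and $f_0(t)=t-1-\ln t$.

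**Theorem 4.1** (Pythagorean comparison for $f$-divergences).

1. *(Pythagorean inequality) Let $f$ and $L$ be as above. If $\ln k$ is concave, then*
$$D_f(L\|M)\le D_f(L\|M^\circ)+D_f(M^\circ\|M)\qquad\text{for all }M\in\mathcal L(\pi).\tag{4.2}$$
*If $\ln k$ is convex, the reverse inequality holds.*

2. *(Rigidity) Let $f\ge0$ be any non-zero convex function with $f(1)=0$, and consider only generators with positive rates. Suppose that for every $L$ there is some $M^\circ\in\mathcal L(\pi)$ for which (4.2) is an equality for all $M$. Then $f$ is a positive multiple of $f_\alpha$ for some $\alpha\in\mathbb R$.*

**Remark 4.1** (On related results). For $f=f_\alpha$ we have $\ln k(s)=\alpha s$, so both inequalities hold and give (2.1). Item (1) uses the monotone likelihood ratio argument of total positivity (Karlin, 1968). Item (2) is close to the characterizations of Amari (2009) and Heskes (2025). It assumes no smoothness and uses only two equally weighted points. Its proof adapts the characterization of homogeneous quasi-arithmetic means (Hardy, Littlewood and Pólya, 1952, Theorem 84).

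*Proof.* Fix a pair $\{x,y\}$. Write $a=\pi(x)L(x,y)$, $a'=\pi(y)L(y,x)$, $c^\circ=\pi(x)M^\circ(x,y)$ and $c=\pi(x)M(x,y)$. This pair contributes
$$\Theta(c)=d_f(a,c)+d_f(a',c)-d_f(a,c^\circ)-d_f(a',c^\circ)-2d_f(c^\circ,c)$$
to the left side of (4.2) minus the right side. Pairs with $a=a'=0$ contribute equally to both sides.

**Item (1).** By homogeneity and symmetry, assume that $c^\circ=1$, $a=e^p$ and $a'=e^{p'}$ with $p\le0\le p'$. Then (4.1) says $\int_p^0k=\int_0^{p'}k$. For $c=e^z$, put $\omega(s)=k(s-z)/k(s)$. We have
$$\begin{aligned}\Theta'(e^z)&=\int_p^0k(s-z)\,ds-\int_0^{p'}k(s-z)\,ds\\&=\int_p^0(\omega(s)-\omega(0))k(s)\,ds-\int_0^{p'}(\omega(s)-\omega(0))k(s)\,ds.\end{aligned}$$
If $\ln k$ is concave, then $\omega$ is non-decreasing for $z>0$ and non-increasing for $z<0$. Hence $\Theta'\le0$ on $(1,\infty)$ and $\Theta'\ge0$ on $(0,1)$. Since $\Theta(1)=0$, we get $\Theta\le0$. If $\ln k$ is convex, all signs are reversed. The inequalities at $c=0$ follow by taking limits. Summing over pairs proves the claim.

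**Item (2).** Let $\Psi(s)=e^sf_+'(e^s)-f(e^s)$, where $f'_+$ is the right derivative. The left derivative of the convex function $d_f(a,\cdot)$ at $c$ is $-\Psi(\ln(a/c))$. So $\Psi$ is non-decreasing. It is not constant, since otherwise $d_f(1,\cdot)$ would be affine, non-negative and zero at $1$, forcing $f\equiv0$.

For $r>0$, choose $L$ with $a=e^r$ and $a'=e^{-r}$, and write $c^\circ=e^{\delta(r)}$. Varying $M$ on this pair alone shows that $\Theta$ is constant. Taking left derivatives gives
$$\Psi(s+r)+\Psi(s-r)=2\Psi(s+\delta(r))\qquad\text{for all }s\in\mathbb R.\tag{4.3}$$
We have $|\delta(r)|<r$. Otherwise monotonicity would give $\Psi(s+r)=\Psi(s-r)$ for all $s$, and $\Psi$ would be constant.

Let $\Phi$ be the convolution of $\Psi$ with a smooth, compactly supported probability density. Then $\Phi$ is smooth, non-decreasing and non-constant, and it satisfies (4.3) with the same $\delta$. As $r\downarrow0$, Taylor's formula gives
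$$r^2\big(\Phi''(s)+o(1)\big)=2\delta(r)\big(\Phi'(s)+o(1)\big).$$
At a point where $\Phi'>0$, this shows that $2\delta(r)/r^2$ has a finite limit $\alpha$. The limit does not depend on the density, and it follows that $\Phi''=\alpha\Phi'$ everywhere for every such $\Phi$.

Thus $\Psi''=\alpha\Psi'$ in the sense of distributions. So $\Psi$ agrees with a smooth solution almost everywhere, and hence everywhere by monotonicity. Consequently $f$ is smooth and $f''(t)=Ct^{\alpha-2}$ for some $C>0$. Since $f(1)=f'(1)=0$, we conclude that $f=Cf_\alpha$. ∎

The conjugate $f^*(t)=tf(1/t)$ corresponds to the function $e^sk(-s)$. Both hypotheses of item (1) are preserved by this change, so item (1) also applies to projections in the first argument of $D_f$.

### 4.2. Jensen–Shannon, Vincze–Le Cam and Jeffreys divergences

For the Jensen–Shannon divergence, $f(t)=t\ln t-(1+t)\ln\frac{1+t}2$. Here $k(s)=e^s/(1+e^s)$ is log-concave, so (4.2) holds. Since $\psi(t)=\ln\frac{1+t}2$, equation (4.1) is quadratic and gives
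$$M^\circ(x,y)=\frac{a+a'+\sqrt{a^2+14aa'+a'^2}}6,\qquad a=L(x,y),\quad a'=L_\pi(x,y).$$

For the Vincze–Le Cam divergence, $f(t)=(t-1)^2/(1+t)$. Here $k(s)=8e^{2s}/(1+e^s)^3$ is log-concave, so (4.2) holds again.

For a finite positive combination $f=\sum_ic_if_{\alpha_i}$, the function $k(s)=\sum_ic_ie^{\alpha_is}$ is log-convex. Therefore
$$D_f(L\|M)\ge D_f(L\|M^\circ)+D_f(M^\circ\|M)\qquad\text{for all }M\in\mathcal L(\pi).$$
This includes the Jeffreys divergence, which is generated by $f_0+f_1$.
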